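# Posterior Bias of the Hazard Ratio in the Exponential Frailty Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the exponential frailty model for paired lifetimes, the hazard ratio can be estimated at the rate $n^{-1/2}$ whatever the distribution of the frailty $W$. We ask whether the posterior distribution shares this property. The frailty distribution is given a Dirichlet process prior with the conjugate gamma base measure, and the log hazard ratio is given a prior density that is continuous and positive at the true value. We assume throughout that $\mathrm E|\log W|^3<\infty$. We show that the posterior contracts at the rate $n^{-1/2}$ if and only if $x\Pr(W>x)$ is bounded, and that the Bernstein–von Mises theorem holds if and only if $x\Pr(W>x)\to0$. When the tail is regularly varying with index $-\alpha$, $0<\alpha\le1$, we find the bias to first order. Its constant is the value of a penalized quantization problem. For the positive stable frailty the bias has exact order $n^{-\alpha/(1+\alpha)}$, and the coverage of equal-tailed credible intervals tends to zero. If the rate of the base measure is multiplied by the square root of the hazard ratio, the Bernstein–von Mises theorem holds under the logarithmic moment condition alone.

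*AMS (2000) subject classification.* Primary 62G20, 62F15; secondary 62N02.

*Keywords and phrases.* Bernstein–von Mises theorem, Dirichlet process, exponential frailty model, marginal likelihood, regular variation.

## 1 Introduction

Semi-parametric models are attractive because inference on a finite dimensional parameter can be made with little knowledge of the nuisance parameter. The exponential frailty model is an extreme example. Given an unobserved frailty $W\sim F$, two lifetimes $X$ and $Y$ are independent and exponential with rates $W$ and $\lambda W$. The law of $X/Y$ does not involve $F$, so there are tests and $\sqrt n$-consistent estimators for $\lambda$ that are valid for every $F$. Wu and Ghosal (2008, Theorem 4.1) used this fact to prove posterior consistency. Their test for $\lambda$ needs no condition on $F$. Their theorem nevertheless assumes that $W^2$ and $W^{-1}$ are integrable, and it calls for a prior with light tails. It is natural to ask whether the tail of the frailty really matters for the posterior of $\lambda$.

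Efficiency of the maximum likelihood estimator in this model was proved under moment conditions by van der Vaart (1996). The closest Bayesian work is that of Franssen, Nguyen and van der Vaart (2024). They give sufficient conditions for a Bernstein–von Mises theorem in the bounded Lipschitz metric under species sampling priors, by verifying Donsker and change of measure conditions. That a prior can bias a semi-parametric posterior is known from Diaconis and Freedman (1986), Castillo (2012) and Castillo and Rousseau (2015); Rosa (2026) expresses such biases through derivatives of the prior. We are not aware of a necessary condition, or of a calculation of the bias, for the frailty model.

In this paper we answer the question for the Dirichlet process with gamma base measure, assuming $\mathrm E|\log W|^3<\infty$. The tail does matter, and the boundary is $\Pr(W>x)\asymp1/x$. The positive stable frailties of Hougaard (1986), a standard family in survival analysis, all lie on the wrong side of it. The reason is that a pair of very short lifetimes can be explained by a large frailty or by a large $\lambda$, and the prior makes large frailties expensive.

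Several of our tools have known sources. We rescale the frailties along the least favorable direction and compute the effect on the prior, as Franssen *et al.* (2024) do. We expand an integrated likelihood, as in Bickel and Kleijn (2012), and we bound marginal likelihoods by information inequalities in the manner of Barron (1998). In place of Donsker conditions we use a first moment calculation based on the pivot. The exact bias comes from a limit theorem for the log marginal likelihood.

Section 2 contains a general expansion of the posterior. The necessary and sufficient conditions are given in Section 3, the exact bias in Section 4, and a prior that removes the bias in Section 5. A discussion follows, and the lemmas are proved in the appendix.

## 2 Expansion of Posterior

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. from the model with parameters $\lambda_0$ and $F_0$, where $F_0$ is a distribution on $(0,\infty)$. Write $\bar F_0(x)=\Pr(W>x)$ and $\theta=\log\lambda$. The following are assumed throughout.

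**(A)** $\mathrm E|\log W|^3<\infty$, and the prior for $\theta$ has a density $\mu$ that is continuous and positive at $\theta_0$.

Fix $M,a,b>0$, and let $G_\beta$ be the gamma distribution with shape $a$ and rate $\beta$. Under the *standard prior*, $F\sim\mathrm{DP}(MG_b)$ independently of $\lambda$. Under the *balanced prior*, $F|\lambda\sim\mathrm{DP}(MG_{b\sqrt\lambda})$. The posterior is denoted by $\Pi_n$. Stochastic order symbols refer to the true distribution, and $c,C$ are positive constants that may change from line to line.

Put $S=X+\lambda_0Y$ and $U=(X-\lambda_0Y)/S$. Then $U$ is uniform on $(-1,1)$ and independent of $(S,W)$. Given $W=w$, the density of $S$ is $k_w(s)=w^2se^{-ws}$. For a measure $\eta$ let $p_\eta=\int k_w\,d\eta(w)$, and let $p_0=p_{F_0}$. Define
$$h(s)=\mathrm E(SW|S=s),\quad J=\tfrac13\mathrm Eh(S)^2,\quad \Delta_n=\sum_{i=1}^nU_ih(S_i),\quad \hat\theta_n=\theta_0+\frac{2\Delta_n}{nJ}.$$
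Since $SW$ is gamma with shape 2 and rate 1, we have $4/3\le J\le2$. The efficient score for $\theta$ is $Uh(S)/2$ (van der Vaart, 1996).

DEFINITION 2.1. The *Bernstein–von Mises theorem holds* if the total variation distance between the posterior of $\theta$ and $N(\hat\theta_n,4/(nJ))$ is $o_P(1)$. The posterior *contracts at the rate* $n^{-1/2}$ if $\Pi_n(|\theta-\theta_0|>L_n/\sqrt n)=o_P(1)$ for every $L_n\to\infty$.

Let $t=(\theta-\theta_0)/2$, and let $H$ be the image of $F$ under $w\mapsto e^tw$. Given $t$, we have $H\sim\mathrm{DP}(MG_{\beta(t)})$. Here $\beta(t)=be^{-t}$ for the standard prior and $\beta(t)=b\sqrt{\lambda_0}$ for the balanced prior. The density of $(S,U)$ becomes
$$\frac12\int k_w(s)e^{ws\,x_t(u)}\,dH(w),\qquad x_t(u)=u\sinh t-(\cosh t-1).$$

Introduce latent variables $w_1,\dots,w_n$, i.i.d. from $H$. Let $K$ be the number of distinct values among them, $T$ the sum of the distinct values, and $z_i=w_iS_i$. If $H\sim\mathrm{DP}(MG_\beta)$, the law $P_{\beta,M}$ of $(w_i)$ gives a partition with block sizes $n_j$ and values $\omega_j$ the mass
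$$\frac1{M^{[n]}}\prod_{j=1}^K(n_j-1)!\,MG_\beta(d\omega_j),\qquad M^{[n]}=M(M+1)\cdots(M+n-1) \tag{2.1}$$
(Antoniak, 1974). Hence, for $x>0$, $y<\beta$ and $M'=Mx(1-y/\beta)^{-a}$,
$$\int x^Ke^{yT}dP_{\beta,M}=M'^{[n]}/M^{[n]}\le\exp(CM'\log n). \tag{2.2}$$

Let $m_{\beta,M}=\int\prod_ik_{w_i}(S_i)\,dP_{\beta,M}$. Let $\langle\cdot\rangle_\beta$ denote the posterior expectation over $(H,w)$ when $t$ is known to be $0$ and $H\sim\mathrm{DP}(MG_\beta)$. It depends on the $S_i$'s only. The posterior density of $t$ is proportional to $\mu(\theta_0+2t)e^{D(t)}R(t)$, where
$$D(t)=\log\frac{m_{\beta(t),M}}{m_{\beta(0),M}},\qquad R(t)=\Big\langle\exp\sum_iz_ix_t(U_i)\Big\rangle_{\beta(t)}.$$
The next theorem shows that any bias is due to $D$. It also holds along subsequences of $n$.

THEOREM 2.1. *Assume* (A) *and use either prior. Then the posterior of $(\lambda,F)$ is consistent in probability, with the weak topology on $F$. Moreover:*

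(i) *If $\sup_{|t|\le1}|D'(t)|=O_P(\sqrt n)$, the posterior contracts at the rate $n^{-1/2}$, and the posterior of $t$ is within $o_P(1)$ in total variation of the density on $[-1,1]$ proportional to*
$$g_n(t)=\exp\{\Delta_nt-nJt^2/2+D(t)\}.$$

(ii) *Let $r=r_n$ satisfy $r/\sqrt n\to\infty$ and $r=O(n/\log^2n)$. Fix $\delta>0$ and $0<c_1<c_2$, and let $E_n$ be the event that $c_1r\le D'(t)\le c_2r$ for all $|t|\le\delta$. Then for every $\epsilon>0$,*
$$1_{E_n}\Pi_n\big(nJt/r\notin[c_1-\epsilon,c_2+\epsilon]\big)=o_P(1).$$

The proof rests on two lemmas. Let $\rho_n(\beta,M)=\mathrm E\log\{\prod_ip_0(S_i)/m_{\beta,M}\}$. For a measure $F'$ with tail function $\bar F'$, put
$$A_n(F',r)=n^{4/9}\log n+r+n^{1/3}\int_0^r\Big(\frac{\bar F'(x)}x\Big)^{1/3}dx+n\int_r^\infty\frac{\bar F'(x)}x\,dx.$$

LEMMA 2.1. *For $1\le r\le n$ we have $\rho_n(\beta,M)\le CA_n(F_0,r)$. The constant is uniform for $(\beta,M)$ in compact subsets of $(0,\infty)^2$, and depends on $F_0$ only through a bound on $\mathrm E(\log_-W)^3$.*

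Taking $r=\sqrt n$ gives $\rho_n=O(n/\log^2n)$ under (A). Define
$$\mathscr G_n=\Big\{w:\ \sum z_i\ge(2-\epsilon_n)n,\ \ \sum(z_i-h(S_i))^2\le(6-3J+\epsilon_n)n\Big\}$$
and $Z(t)=R(t)\exp(-\Delta_n\sinh t+nJt^2/2)$. Let $\bar Z(t)\le Z(t)$ be defined in the same way, with the indicator of $\mathscr G_n$ inserted in the expectation defining $R(t)$.

LEMMA 2.2. *The posterior is consistent in probability. There are sequences $\epsilon_n,\epsilon_n',\delta_n\to0$, with $\delta_n\ge1/\log n$, such that $\Pi_n(|t|\le\delta_n,\,w\in\mathscr G_n)=1-o_P(1)$ and, for $|t|\le\delta_n$,*
$$\mathrm E\bar Z(t)\le e^{\epsilon_n'nt^2},\qquad \mathrm E\log_-Z(t)\le\epsilon_n'(1+nt^2). \tag{2.3}$$

PROOF OF THEOREM 2.1. The posterior density is proportional to $\mu Z\tilde g_n$, where $\tilde g_n=g_ne^{\Delta_n(\sinh t-t)}$. All integrals below are restricted to $|t|\le\delta_n$, where $\mu$ is asymptotically constant.

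(i) Put $t=y/\sqrt n$. Outside an event of arbitrarily small probability, $|\log\tilde g_n+Jy^2/2|\le C|y|$, and the same bound holds for $g_n$. By (2.3), $\int\bar Z\tilde g_n\,dy=O_P(1)$, and the contribution of $|y|>L$ is small in probability for large $L$. The first part of Lemma 2.2 now gives $\int(Z-\bar Z)\tilde g_n\,dy=o_P(1)$. Therefore
$$\int_{-L}^L(1-\bar Z)_+dy\le\int_{-L}^L\log_-Z\,dy+\int_{-L}^L(Z-\bar Z)\,dy=o_P(1).$$
The left side is bounded, so its mean tends to zero. Since $|\bar Z-1|=\bar Z-1+2(1-\bar Z)_+$, (2.3) yields $\mathrm E\int_{-L}^L|\bar Z-1|\,dy\to0$. Thus $\int|\bar Z\tilde g_n-g_n|\,dy=o_P(1)$. The envelope for $g_n$ bounds its integral from below and controls its tails, and (i) follows.

(ii) Put $t=yr/(nJ)$ and $N=r^2/(nJ)\to\infty$. Then $\log\tilde g_n=N\{\phi(y)+o_P(1)|y|\}$ uniformly, where $\phi(y)=D(t)/N-y^2/2$. On $E_n$ we have $c_1-y\le\phi'(y)\le c_2-y$. Hence $\phi$ attains its maximum $\phi^*$ at some $y^*\in[c_1,c_2]$, and
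$$\phi(y)\le\phi^*-\tfrac12\operatorname{dist}(y,[c_1,c_2])^2 .$$
By (2.3) and Markov's inequality, the integral of $\bar Z\tilde g_n$ over $y\notin[c_1-\epsilon,c_2+\epsilon]$ is at most $O_P(1)\exp\{N(\phi^*-\epsilon^2/4)\}$.

For a small fixed $d>0$, we have $\phi\ge\phi^*-\epsilon^2/8$ on $[y^*,y^*+d]$. By Jensen's inequality and (2.3),
$$\int_{y^*}^{y^*+d}Z\,dy\ge d\exp\Big(-d^{-1}\int_0^{c_2+d}\log_-Z\,dy\Big)=e^{-o_P(N)}.$$
So $\int Z\tilde g_n\,dy\ge\exp\{N(\phi^*-\epsilon^2/8-o_P(1))\}$, and the ratio of the two integrals tends to zero. □

## 3 Standard Prior

For the standard prior, differentiation of (2.1) gives
$$D'(t)=\langle\beta T-aK\rangle_\beta,\qquad\beta=be^{-t}. \tag{3.1}$$
The bias is therefore governed by the sum of the distinct latent frailties.

THEOREM 3.1. *Assume* (A), *use the standard prior, and let $\ell=\limsup_{x\to\infty}x\bar F_0(x)$. Then*

(i) *the posterior contracts at the rate $n^{-1/2}$ if and only if $\ell<\infty$;*

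(ii) *the Bernstein–von Mises theorem holds if and only if $\ell=0$.*

We need an upper and a lower bound for (3.1).

LEMMA 3.1. *For any $1\le r_n\le n$, $\sup_{|t|\le1}|D'(t)|=O_P(A_n(F_0,r_n))$.*

LEMMA 3.2. *Suppose that, along a sequence of values of $n$, $r=r_n\to\infty$ satisfies*
$$n\bar F_0(r)/r\to1,\qquad \sup_{x\le r}x\bar F_0(x)\le Cr\bar F_0(r). \tag{3.2}$$
*Then for each $\epsilon>0$ there are $c_1,c_2>0$ such that, for large $n$ and with probability at least $1-\epsilon$, we have $c_1r\le D'(t)\le c_2r$ for all $|t|\le1$.*

PROOF OF THEOREM 3.1. If $\ell<\infty$, then $A_n(F_0,\sqrt n)=O(\sqrt n)$. Lemma 3.1 and Theorem 2.1(i) give the rate.

If $\ell=0$, then $A_n(F_0,\epsilon\sqrt n)=\epsilon\sqrt n+o(\sqrt n)$ for every $\epsilon>0$. Hence $\sup_{|t|\le1}|D'|=o_P(\sqrt n)$, and the normalized $g_n$ is within $o_P(1)$ of $N(\Delta_n/(nJ),1/(nJ))$ in total variation. This is the Bernstein–von Mises theorem.

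Now let $\ell>0$. If $\ell<\infty$, choose $r_k\to\infty$ with $r_k\bar F_0(r_k)\to\ell$. If $\ell=\infty$, choose $r_k\le k$ with $r_k\bar F_0(r_k)\ge\frac12\sup_{x\le k}x\bar F_0(x)$. Put $n_k=\lceil r_k/\bar F_0(r_k)\rceil$. In both cases (3.2) holds and $r_k^2/n_k\to\ell$. Also $r_k=O(n_k/\log^3n_k)$ by (A).

Suppose $\ell<\infty$. Along $n_k$, Lemma 3.2 gives $D'\ge c\sqrt n$ on $[-1,1]$ with probability at least $1/2$. On this event the normalized $g_n$ dominates, in the likelihood ratio order, the restriction to $[-1,1]$ of $N((\Delta_n+c\sqrt n)/(nJ),1/(nJ))$. Thus $\Pi_n(\theta>\hat\theta_n)\ge\Phi(c/\sqrt J)-o_P(1)$, where $\Phi$ is the standard normal distribution function. The Bernstein–von Mises theorem therefore fails.

Suppose $\ell=\infty$. By Lemma 3.2 and Theorem 2.1(ii), with probability at least $1/2-o(1)$ the posterior concentrates on $t\ge cr_k/n_k$. As $r_k/\sqrt{n_k}\to\infty$, both the rate and the Bernstein–von Mises theorem fail. □

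REMARK 3.1. Under (A), a finite mean of $W$ is sufficient for the Bernstein–von Mises theorem, but it is not necessary. No moment of $W^{-1}$ is needed, so every gamma frailty is covered.

## 4 Regularly Varying Frailty

Suppose that $\bar F_0$ is regularly varying with index $-\alpha$, where $0<\alpha\le1$. Choose $r_n$ with $n\bar F_0(r_n)/r_n\to1$, so that $r_n=n^{1/(1+\alpha)+o(1)}$. About $r_n$ of the frailties exceed $r_n$, and the log prior cost of an atom at $r_n$ is also of order $r_n$. At this scale the posterior has to trade fit against cost.

To describe the trade-off, let $\nu(d\omega)=\alpha\omega^{-1-\alpha}d\omega$ on $(0,\infty)$, so that $p_\nu(s)=\alpha\Gamma(2-\alpha)s^{\alpha-1}$. For a purely atomic measure $\eta$ on $(0,\infty)$, possibly of infinite mass, let $\tau(\eta)$ be the sum of the locations of its atoms. Put
$$\mathcal I(\nu,\eta)=\int_0^\infty\Big(p_\nu\log\frac{p_\nu}{p_\eta}-p_\nu+p_\eta\Big)ds,\qquad \kappa(\beta)=\inf_\eta\{\mathcal I(\nu,\eta)+\beta\tau(\eta)\}.$$
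Dilating a measure by $c$ and multiplying it by $c^{-\alpha}$ leaves $\nu$ unchanged. This operation multiplies $\mathcal I$ by $c^{-\alpha}$ and $\tau$ by $c$. Consequently
$$\kappa(\beta)=\kappa_\alpha\beta^\gamma,\qquad\text{where }\kappa_\alpha=\kappa(1),\quad\gamma=\frac\alpha{1+\alpha}.$$

THEOREM 4.1. *Assume* (A), *use the standard prior, and let $\bar F_0$ be regularly varying with index $-\alpha$, $0<\alpha\le1$. Then $0<\kappa_\alpha<\infty$. Put*
$$B_n=\frac{2\gamma\kappa_\alpha b^\gamma}J\,\frac{r_n}n.$$

(i) *If $r_n=O(\sqrt n)$, the total variation distance between the posterior of $\theta$ and $N(\hat\theta_n+B_n,4/(nJ))$ is $o_P(1)$.*

(ii) *If $r_n/\sqrt n\to\infty$, which is always so when $\alpha<1$, then for every $\epsilon>0$,*
$$\Pi_n\big(|\theta-\theta_0-B_n|>\epsilon B_n\big)=o_P(1).$$

The main step is the following limit theorem for the marginal likelihood.

LEMMA 4.1. *Under the conditions of Theorem* 4.1, *$0<\kappa_\alpha<\infty$, and for all $\beta,M>0$,*
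$$r_n^{-1}\log\Big\{\prod_ip_0(S_i)\big/m_{\beta,M}\Big\}\to\kappa(\beta)\quad\text{in probability}.$$

PROOF OF THEOREM 4.1. The function
$$\Psi_n(\beta,y)=r_n^{-1}\log\langle e^{-(\beta-b)T+yK}\rangle_b$$
is convex and differentiable on $(0,\infty)\times\mathbb R$. By (2.1), it equals $r_n^{-1}\{\log(m_{\beta,M'}/m_{b,M})+O(\log n)\}$, where $M'=Me^y(b/\beta)^a$. By Lemma 4.1 it converges pointwise in probability to $\kappa(b)-\kappa(\beta)$.

If differentiable convex functions converge to a differentiable limit on an open convex set, their gradients converge locally uniformly (Rockafellar, 1970, Theorem 25.7). We apply this along subsequences that converge almost surely on a countable dense set, which suffices by convexity. At $y=a\log(\beta/b)$ the gradient of $\Psi_n$ is $r_n^{-1}(-\langle T\rangle_\beta,\langle K\rangle_\beta)$. Hence (3.1) gives
$$\sup_{|t|\le1}\big|D'(t)/r_n-\gamma\kappa_\alpha(be^{-t})^\gamma\big|=o_P(1).$$
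Part (i) follows from Theorem 2.1(i). Part (ii) follows from Theorem 2.1(ii), with $\delta$ small and $c_1,c_2$ close to $\gamma\kappa_\alpha b^\gamma$. □

REMARK 4.1. The positive stable frailty has $\mathrm Ee^{-sW}=e^{-s^\alpha}$ with $0<\alpha<1$. It satisfies the moment condition in (A), and $r_n=\{n/\Gamma(1-\alpha)\}^{1/(1+\alpha)}$. The bias has exact order $n^{-\alpha/(1+\alpha)}$, which is $n^{-1/3}$ for $\alpha=1/2$. Since $\Pi_n(\lambda>\lambda_0)\to1$, every equal-tailed credible interval has coverage tending to zero.

REMARK 4.2. If $x\bar F_0(x)\to\ell\in(0,\infty)$, the posterior has the efficient variance but is displaced by $d=\kappa_1\sqrt{b\ell}/(2\sqrt J)$ standard deviations. The equal-tailed interval of nominal level $2\Phi(z)-1$ has limiting coverage $\Phi(z-d)-\Phi(-z-d)$.

## 5 Balanced Prior

The standard prior treats $X$ as the reference member of the pair. If $Y$ is taken as the reference instead, Theorem 4.1 applies to $1/\lambda$ and the bias changes sign. The balanced prior lies halfway between these choices. It amounts to writing the two rates as $W'/\sqrt\lambda$ and $W'\sqrt\lambda$, and giving the law of $W'$ the prior $\mathrm{DP}(MG_b)$ independently of $\lambda$. This is an orthogonal parametrization in the sense of Cox and Reid (1987).

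THEOREM 5.1. *Under* (A), *the Bernstein–von Mises theorem holds for the balanced prior.*

PROOF. Here $\beta(t)$ is constant, so $D\equiv0$. Apply Theorem 2.1(i). □

REMARK 5.1. The balanced prior is still conditionally conjugate for the latent frailties. Theorem 5.1 covers all positive stable frailties, and also some frailties with $\mathrm EW^p=\infty$ for every $p\neq0$.

## 6 Discussion

The pivot makes frequentist inference on $\lambda$ free of the frailty distribution, but it does not protect the posterior. Under (A), the standard prior always gives consistency, yet its rate is $n^{-1/2}$ only when $x\bar F_0(x)$ is bounded. The defect comes from the combination of a light-tailed base measure with the choice of a reference member, and it disappears when the two members are treated symmetrically.

Some questions remain. We have no closed form for $\kappa_\alpha$, and we do not claim that the exponent 3 in (A) is the best possible. In the case of Theorem 4.1(ii) we have located the posterior but have not found its shape. Other base measures, censored pairs and the errors-in-variables model could be studied along similar lines.

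## 7 Appendix

We write $\mathrm{KL}$ for the Kullback–Leibler divergence. For a point $\zeta>0$ put $c(\zeta)=\beta\zeta+C(\log n+|\log\zeta|)$, with $C$ sufficiently large.

LEMMA 7.1. *Let $\zeta_j$ be countably many points. Suppose that there are disjoint intervals $I_j\subset[\zeta_je^{-1/n},\zeta_j]$, each of length $1/(4n)$ on the logarithmic scale. Let $(\pi_j)$ be a probability vector, and let $Q$ be the law of a pair $(j,S)$ with $S\sim p_0$. Then*
$$\rho_n(\beta,M)\le n\,\mathrm{KL}\big(Q,\pi_jk_{\zeta_j}(s)\big)+\sum_j\min\{1,nQ(j)\}\,c(\zeta_j)+C\log n.$$

PROOF. Given labels $j_1,\dots,j_n$ with counts $n_j$, consider the event that $w_i\in I_{j_i}$ for all $i$ and that equal labels carry equal values. These events are disjoint. On each of them, $\prod k_{w_i}(S_i)\ge e^{-2}\prod k_{\zeta_{j_i}}(S_i)$.

We have $\prod n_j!/n!\ge\prod_i\pi_{j_i}$, $n!/M^{[n]}\ge n^{-C}$ and $MG_\beta(I_j)/n\ge e^{-c(\zeta_j)}$. By (2.1), the event therefore has probability at least $n^{-C}\prod_i\pi_{j_i}\prod_{n_j>0}e^{-c(\zeta_j)}$. Summing over the labels gives a lower bound for $m_{\beta,M}$. Apply Jensen's inequality with the conditional law of the labels given $(S_i)$ under $Q^n$, and take expectations. □

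LEMMA 7.2. *Let $F'$ have mass at most one and $\int(\log_-w)^3dF'\le C$, and let $1\le r\le n$. For large $n$ there is a grid $\{\zeta_j\}$, with logarithms at least $n^{-1/2}$ apart, such that*
$$n\int\mathrm{KL}(k_w,k_{\zeta(w)})\,dF'(w)+\sum_j\min(1,n\pi_j)\,c(\zeta_j)\le CA_n(F',r).$$
*Here $\zeta(w)$ is the largest grid point not exceeding $w$, and $\pi_j=F'\{w:\zeta(w)=\zeta_j\}$.*

PROOF. With $d=\log(w/\zeta)\ge0$, we have $\mathrm{KL}(k_w,k_\zeta)=2(d+e^{-d}-1)\le\min(2d,d^2)$. We may take $\log r$ to be an integer, at the cost of a constant factor. The grid consists of $r$ and the left endpoints of the following cells for $\log w$.

For $j\ge0$, divide $[1-2^{j+1},1-2^j)$ into $\lceil n^{1/3}4^{-j/3}\rceil$ equal cells. This block has mass at most $C8^{-j}$. If $2^j\le n^{1/3}$, the bound $d^2$ shows that it contributes at most $Cn^{1/3}2^{j/3}\log n$. If $2^j>n^{1/3}$, the bounds $2d$ and $n\pi_j$ show that it contributes at most $Cn4^{-j}$. The total is $O(n^{4/9}\log n)$.

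For $0\le j<\log r$, let $P_j$ be the mass of $[j,j+1)$, and divide this block into $1+\lfloor(nP_je^{-j})^{1/3}\rfloor$ equal cells. It contributes at most
$$C\{e^j+(nP_j)^{1/3}e^{2j/3}+n^{1/3}\log n\}.$$
Moreover, $P_j^{1/3}e^{2j/3}\le C\int_{e^{j-1}}^{e^j}(\bar F'(x)/x)^{1/3}dx$.

Finally, $[r,\infty)$ contributes at most $C(r+\log n)+2n\int_r^\infty\bar F'(x)x^{-1}dx$. □

PROOF OF LEMMA 2.1. In Lemma 7.1 take the grid of Lemma 7.2 for $F_0$, and let $j$ be the cell of $W$. By convexity, $\mathrm{KL}(Q,\pi_jk_{\zeta_j})\le\mathrm E\,\mathrm{KL}(k_W,k_{\zeta(W)})$. □

LEMMA 7.3. *Let $\mathbb Q$ be the joint law obtained by drawing the data from the true distribution and then drawing $(t,H,w)$ in one of two ways:* (a) *from $\Pi_n$;* (b) *with $t=0$, from $\langle\cdot\rangle_{\beta_n}$, where $\beta_n$ stays in a compact subset of $(0,\infty)$. Then, in $\mathbb Q$-probability, $t\to0$, $H\to F_0$ weakly, and*
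$$n^{-1}\sum z_i\to2,\qquad n^{-1}\sum(z_i-h(S_i))^2\to6-3J.$$
*Furthermore,*
$$\lim_{L\to\infty}\limsup_n\mathbb Q\big[z_1^2;\ z_1>L,\ |t|\le1\big]=0. \tag{7.1}$$

PROOF. Let $\mathbb B$ be the corresponding Bayesian joint law of parameters and data, and let $\rho=\mathrm{KL}(\mathbb Q,\mathbb B)$. This equals the divergence between the two laws of the data. We use the entropy inequality
$$\mathbb Qf\le\rho+\log\mathbb Be^f. \tag{7.2}$$
Under $\mathbb B$, the variables $y_i=z_i(1-x_t(U_i))$ are i.i.d. gamma with shape 2 and rate 1.

In case (b), $\rho=\rho_n(\beta_n,M)=O(n/\log^2n)$, and (7.2) with $f=\sum z_i/2$ gives $\mathrm E\sum\langle z_i\rangle_{\beta_n}\le Cn$. By Jensen's inequality it follows that $\mathrm E\log R(t)\ge-Cnt^2$ for $|t|\le1$. In case (a), restricting the prior to $|t|\le1/n$ then gives $\rho=O(n/\log^2n)$ as well.

Since $\rho=o(n)$, (7.2) shows that events of exponentially small $\mathbb B$-probability have vanishing $\mathbb Q$-probability. By Hoeffding's inequality, for each bounded $\phi$, the average of $\phi(w_i,X_i,Y_i)$ differs from its mean given $(t,H)$ by a quantity that tends to zero in $\mathbb Q$-probability. The choice $\phi=1\{X>\lambda_0Y\}$ gives $\lambda/(\lambda+\lambda_0)\to1/2$, so $t\to0$. The choices $\phi=1\{X>x\}$ give convergence of the Laplace transform of $F$, so $F$ and $H$ tend to $F_0$. Bounded continuous $\phi$ now show that the empirical law of $(w_i,S_i)$ tends weakly to the law of $(W,S)$. The function $h$ is continuous and $\mathrm E(SW-h(S))^2=6-3J$. The two averages therefore converge once (7.1) is proved.

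Let $|t|\le1$, so that $z_i\le ey_i$, and put $s=S_i(1-x_t(U_i))$. Given the data, $t$ and the other latent variables, $w_i$ has law proportional to
$$(ws)^2e^{-ws}\Big(\sum_{j\ne i}\delta_{w_j}+MG_\beta\Big)(dw).$$
The normalizing constant is at least $Ma(a+1)\beta^as^2(\beta+s)^{-a-2}\ge ce^{-C|\log S_i|}$. So the conditional mean of $e^{y_i/2}$ is at most $Cne^{C|\log S_i|}$. For large $C_1$, the range $y_i>C_1(\log n+|\log S_i|)$ thus contributes $O(1/n)$ to the mean of $y_i^2$. In the remaining range,
$$y_i^21\{y_i>L\}\le\phi(y_i)+4C_1^2(\log S_i)^21\{|\log S_i|>\log n\},$$
where now $\phi(y)=y^21\{L<y\le2C_1\log n\}$. The mean of the last term tends to zero by (A). With $u=1/(8C_1\log n)$ we have $u\phi(y)\le y/4$. Apply (7.2) to $f=u\sum\phi(y_i)$ and use exchangeability to get
$$\mathbb Q\phi(y_1)\le\frac\rho{nu}+\mathbb B\big[y_1^2e^{y_1/4};\ y_1>L\big].$$
The first term is $O(1/\log n)$, and the second tends to zero as $L\to\infty$. □

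PROOF OF LEMMA 2.2. Consistency and the existence of $\epsilon_n,\delta_n$ follow from case (a) of Lemma 7.3. We have
$$\sum z_ix_t(U_i)-\Delta_n\sinh t=\sinh t\sum(z_i-h(S_i))U_i-(\cosh t-1)\sum z_i.$$
Neither $\langle\cdot\rangle_\beta$ nor $\mathscr G_n$ involves the $U_i$'s, and $\mathrm Ee^{yU}\le e^{y^2/6}$. Integrating over the $U_i$'s gives
$$\log\mathrm E\bar Z(t)\le\frac n6(6-3J+\epsilon_n)\sinh^2t-n(2-\epsilon_n)(\cosh t-1)+\frac{nJt^2}2 .$$
The right side is $o(nt^2)$ uniformly in $|t|\le\delta_n$. This is the first bound in (2.3).

It suffices to prove the second bound along an arbitrary sequence $0\neq t=t_n\to0$. We use case (b) of Lemma 7.3 with $\beta_n=\beta(t_n)$, and write $x_i=x_t(U_i)$. Given $H$, the $w_i$ are independent with laws proportional to $k_w(S_i)\,dH(w)$. The conditional cumulant generating function of $z_i$ at $x_i$ has the form $x_ih_i+x_i^2v_i/2$, where $h_i$ is the conditional mean and $v_i\ge0$. Jensen's inequality over $H$ gives
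$$\log R(t)\ge\sum x_i\langle z_i\rangle+\frac12\sum\langle x_i^2v_i\rangle. \tag{7.3}$$

Let $v(s)=\operatorname{var}(SW|S=s)$. For $s>0$ and $j\ge2$, the function $w^je^{-ws}$ is bounded and continuous in $w$, and it depends continuously on $s$ in the uniform norm. Since $H\to F_0$, it follows that $h_1-h(S_1)$ and $v_1-v(S_1)$ tend to zero in $\mathbb Q$-probability. By (7.1) and conditional Jensen, $\mathrm E(\langle z_1\rangle-h(S_1))^2\to0$. As the $U_i$'s are independent of the $S_i$'s,
$$\sum U_i\langle z_i\rangle=\Delta_n+o(\sqrt n),\qquad\sum\langle z_i\rangle=2n+o(n),$$
with both remainders in $L_1$.

By dominated convergence, $\mathrm E\langle(U_1^2v(S_1)-t^{-2}x_1^2v_1)_+\rangle\to0$. Also $\mathrm EU^2v(S)=2-J$. So the last term of (7.3) is at least $nt^2(2-J)/2-o(nt^2)$ in $L_1$. Altogether $\mathrm E\log_-Z(t)=o(|t|\sqrt n+nt^2)$, as required. □

PROOF OF LEMMA 3.1. Let $\beta_1=b/e$, $\beta_2=be$, $M_1=Me^{2a}$ and $M_2=Me^{-2a}$. By (2.1), for all $\beta\in[\beta_1,\beta_2]$,
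$$n^{-C}P_{\beta_2,M_2}\le P_{\beta,M}\le n^CP_{\beta_1,M_1}.$$
Let $\mathbb B_1$ be the Bayesian law of $(w_i,S_i)_{i\le n}$ under $P_{\beta_1,M_1}$. For $f=f(w,S)\ge0$,
$$\sup_\beta\langle f\rangle_\beta\le n^C\,\frac{\int f\prod k_{w_i}(S_i)\,dP_{\beta_1,M_1}}{\prod p_0(S_i)}\cdot\frac{\prod p_0(S_i)}{m_{\beta_2,M_2}}.$$
The first ratio has mean $\mathbb B_1f$. The positive part of the logarithm of the second has mean at most $\rho_n(\beta_2,M_2)+1$. By Lemma 2.1 and Markov's inequality,
$$\sup_\beta\langle f\rangle_\beta\le(\mathbb B_1f)\exp\{O_P(A_n(F_0,r_n))\}, \tag{7.4}$$
where the constants in $O_P$ do not depend on $f$.

Take $f=n^{K/4}e^{\beta_1T/2}$. By (2.2), $\log\mathbb B_1f=O(n^{1/4}\log n)$. Jensen's inequality gives $\sup_\beta\langle K\log n+T\rangle_\beta=O_P(A_n(F_0,r_n))$, and (3.1) completes the proof. □

PROOF OF LEMMA 3.2. Conditions (3.2) and (A) imply that $r\ge c\sqrt n$, that $r=o(n)$, and that
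$$n\bar F_0(x)\le Cr\max(1,r/x)\quad\text{for all }x>0. \tag{7.5}$$
Fix $L>\max(1,8/\beta_1)$. Let $\tilde F$ be the law of $\tilde W=\min(W,Lr)$, and put $\tilde S_i=S_iW_i/\tilde W_i\ge S_i$. The $\tilde S_i$ form a sample from $p_{\tilde F}$, and $A_n(\tilde F,Lr)=O(r)$ by (7.5). So (7.4) holds with $O_P(r)$ for the posterior $\langle\cdot\rangle_\beta^\sim$ based on the $\tilde S_i$.

The sum of the $\tilde S_i$ with $W_i>Lr$ has mean at most $2/L+o(1)$ and vanishing variance. Hence $\sum(\tilde S_i-S_i)\le\beta_1/4$ with probability tending to one. On this event $0\le\sum w_i(\tilde S_i-S_i)\le\beta_1T/4$, and so
$$\langle f\rangle_\beta\le\langle fe^{\beta_1T/4}\rangle_\beta^\sim\quad\text{for all }f=f(w)\ge0. \tag{7.6}$$
The choice $f=n^{K/4}e^{\beta_1T/4}$ gives $\sup_\beta\langle K\log n+T\rangle_\beta=O_P(r)$, as before.

It remains to bound $T$ from below. For $u>1$, let $E_u$ be the event that at least $c_0r$ of the $\tilde S_i$ are below $1/r$ and at most $C_0ur$ of them are below $u/r$. Write $\tilde S=V/\tilde W$, where $V$ is gamma with shape 2 and independent of $W$. Then
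$$n\Pr(\tilde S\le1/r)\ge n\bar F_0(r)\Pr(V\le1),\qquad n\Pr(\tilde S\le u/r)\le Cr(1+u\,\mathrm EV^{-1}),$$
the second by (7.5). Thus $\Pr(E_u)\to1$ for suitable constants $c_0,C_0$ that do not depend on $u$.

Under $\mathbb B_1$, condition on a value of $w$ with $T\le r/u$, and on the set of observations below $u/r$. Each of these observations is below $1/r$, independently, with probability at most $e/u^2$. For large $u$, the inequality $\binom Nk\le(eN/k)^k$ gives
$$\mathbb B_1(E_u,\ T\le r/u)\le\{e^2C_0/(c_0u)\}^{c_0r}.$$
By (7.6) and (7.4), on $E_u$ we have
$$\sup_\beta\langle1\{T\le r/u\}\rangle_\beta\le\exp\{r(O_P(1)-c_0\log u)\},$$
with constants in $O_P$ that do not depend on $u$. For large $u$, therefore, $\inf_\beta\langle T\rangle_\beta\ge r/(2u)$ with probability as close to one as we please. Since $\sup_\beta\langle K\rangle_\beta=o_P(r)$, the lemma follows from (3.1). □

For a continuous function $\phi$ with compact support in $(0,\infty)$, put
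$$\mathcal J(\phi,\eta)=\int\phi\,p_\nu-\int(e^\phi-1)p_\eta.$$
Pointwise maximization shows that $\mathcal I(\nu,\eta)=\sup_\phi\mathcal J(\phi,\eta)$.

LEMMA 7.4. *We have $\kappa(\beta)>0$. For every $\kappa'<\kappa(\beta)$ there are finitely many $\phi_j$ such that $\max_j\mathcal J(\phi_j,\eta)+\beta\tau(\eta)>\kappa'$ for all finitely supported $\eta$.*

PROOF. Choose a sequence $\phi_j$ that is dense for uniform convergence with common compact support. Let $\phi_1=0$, and let $\phi_2\le0$ be nonzero. Suppose that atomic measures $\eta_m$ satisfy
$$\limsup_m\Big\{\max_{j\le m}\mathcal J(\phi_j,\eta_m)+\beta\tau(\eta_m)\Big\}\le\kappa'.$$
The function $\phi_1$ bounds $\tau(\eta_m)$, and hence the supports. The function $\phi_2$ then bounds $\int\omega^2d\eta_m$. Along a subsequence, $\omega^2\eta_m$ converges weakly on $[0,\infty)$ to $c_*\delta_0+\omega^2\eta$, for some $c_*\ge0$ and some measure $\eta$ on $(0,\infty)$.

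The $k$th largest atom of $\eta_m$ is located at most at $C/k$, and we may assume that its location converges for every $k$. So $\eta$ is purely atomic, and $\tau(\eta)\le\liminf\tau(\eta_m)$ by Fatou's lemma. Also $p_{\eta_m}(s)\to p_\eta(s)+c_*s$ locally uniformly. The variational formula shows that the divergence $\mathcal I$ of $p_\nu$ from this limit, plus $\beta\tau(\eta)$, is at most $\kappa'$. As $p_\nu$ is bounded at infinity, finiteness forces $c_*=0$. Thus $\mathcal I(\nu,\eta)+\beta\tau(\eta)\le\kappa'$.

If the second assertion were false, this would contradict $\kappa'<\kappa(\beta)$. If $\kappa(\beta)=0$, the same argument applied to a minimizing sequence would give $\eta=0$ and $\mathcal I(\nu,\eta)=0$, which is impossible. □

PROOF OF LEMMA 4.1. Write $r=r_n$, and let $\Xi_n$ be the random variable in the lemma. Let $\nu_n$ be $n/r$ times the law of $W/r$. Then $\nu_n(x,\infty)\to x^{-\alpha}$. Karamata's theorem (Bingham *et al.*, 1987, Section 1.5) gives $A_n(F_0,r)=O(r)$ and
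$$\limsup_n\int_0^\epsilon\omega^2d\nu_n\le C\epsilon^{2-\alpha}.$$
Hence $p_{\nu_n}\to p_\nu$ locally uniformly on $(0,\infty)$.

*Lower bound.* Fix $\beta'<\beta$, $\kappa'<\kappa(\beta')$ and $\epsilon>0$, and take the $\phi_j$ of Lemma 7.4 for $\beta'$. Let $E$ be the event that $r^{-1}\sum_i\phi_j(rS_i)\ge\int\phi_jp_\nu-\epsilon$ for all $j$. By Chebyshev's inequality, $\Pr(E)\to1$.

Let $\mathbb B$ be the Bayesian law under $P_{\beta,M}$. Given $w$, put $\eta=r^{-1}\sum_i\delta_{w_i/r}$, so that $\tau(\eta)=T/r$. The conditional mean of $\exp\sum_i\phi(rS_i)$ is at most $\exp\{r\int(e^\phi-1)p_\eta\}$. Therefore
$$\mathbb B(E|w)\le\exp\{\epsilon r-r\max_j\mathcal J(\phi_j,\eta)\}\le\exp\{-r(\kappa'-\epsilon)+\beta'T\}.$$
By (2.2), $\mathbb B(E)\le n^Ce^{-r(\kappa'-\epsilon)}$. It follows that
$$\Pr(E,\ \Xi_n<\kappa'-2\epsilon)\le e^{r(\kappa'-2\epsilon)}\,\mathbb B(E)\to0.$$
Since $\mathrm E|\Xi_n|=O(1)$ by Lemma 2.1, we conclude that $\kappa_\alpha<\infty$. By continuity of $\kappa$, $\Pr(\Xi_n<\kappa(\beta)-\epsilon)\to0$ for every $\epsilon>0$.

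*Upper bound.* We show that $\limsup\mathrm E\Xi_n\le\kappa(\beta)$. Let $\eta$ satisfy $\mathcal I(\nu,\eta)+\beta\tau(\eta)<\infty$. Then its support is bounded and $\int\omega^2d\eta<\infty$. We first replace it by a finitely supported measure.

For $\epsilon>0$, define $\eta_\epsilon$ by translating the measure $\omega^2\eta(d\omega)$ to the right by $\epsilon$ and then dividing by $\omega^2$. This is a finite measure, and $p_{\eta_\epsilon}(s)=e^{-\epsilon s}p_\eta(s)$. The same operation takes $\nu$ to $\chi\nu$, where
$$\chi(\omega)=(1-\epsilon/\omega)^{1-\alpha}1\{\omega>\epsilon\},\qquad0\le1-\chi(\omega)\le\epsilon/\omega.$$
The integrand of $\mathcal I$ is nonnegative and homogeneous, so $\mathcal I(\chi\nu,\eta_\epsilon)\le\mathcal I(\nu,\eta)$.

Divide $[\epsilon,2\epsilon]$ into $N=\lceil\epsilon^{-2/3}\rceil$ equal intervals. Split each atom of $\eta_\epsilon$ in this range between the two neighboring endpoints, preserving its mass and its mean. Call the resulting finitely supported measure $\eta'$. Since $\log k_\omega(s)-2\log\omega$ is affine in $\omega$, Jensen's inequality gives $p_{\eta'}\ge e^{-1/N^2}p_{\eta_\epsilon}$. The mass of $\chi\nu$ is at most $\epsilon^{-\alpha}$. Hence, as $\epsilon\to0$,
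$$\begin{aligned}\mathcal I(\chi\nu,\eta')&\le\mathcal I(\nu,\eta)+\epsilon^{-\alpha}N^{-2}=\mathcal I(\nu,\eta)+o(1),\\ \tau(\eta')&\le\tau(\eta)+\epsilon\,\#\{\text{atoms of }\eta\text{ above }\epsilon\}+2\epsilon(N+1)=\tau(\eta)+o(1).\end{aligned} \tag{7.7}$$

We now apply Lemma 7.1. Mark an observation with probability $\chi(W/r)$.

A marked observation receives as its label an atom $\omega_l$ of $\eta'$, with probability proportional to $\eta'\{\omega_l\}k_{\omega_l}(rS)$. Put $\zeta_l=r\omega_l$. Take $\pi_l$ proportional to $\eta'\{\omega_l\}$, with sum equal to the probability of a mark. These labels contribute at most
$$r\,\mathcal I(\chi\nu_n,\eta')+\beta r\tau(\eta')+O(\log n).$$
For fixed $\epsilon$, the integrals $\int_\epsilon^\infty\omega^{\alpha/2}d\nu_n$ are bounded in $n$. So $p_{\chi\nu_n}(s)\le Cs^{\alpha/2-1}e^{-\epsilon s/2}$, while $p_{\eta'}(s)\ge cse^{-Cs}$. By dominated convergence, $\mathcal I(\chi\nu_n,\eta')\to\mathcal I(\chi\nu,\eta')$.

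An unmarked observation is labeled by its cell in the grid of Lemma 7.2, applied to $dF'(w)=(1-\chi(w/r))\,dF_0(w)$ with cutoff $\delta r$, where $\delta=\epsilon^{1/3}$. We have $\bar F'(x)\le\bar F_0(x)\min(1,\epsilon r/x)$. By Karamata's theorem,
$$\limsup_nA_n(F',\delta r)/r\le C\big(\delta+\delta^{(2-\alpha)/3}+\epsilon\delta^{-1-\alpha}\big),$$
and this tends to zero with $\epsilon$.

For large $n$ the intervals $I_j$ can be chosen disjoint. Indeed, the finitely many windows $[\zeta_le^{-1/n},\zeta_l]$ are disjoint, and each meets at most one interval belonging to the grid. Letting $n\to\infty$ and then $\epsilon\to0$, and using (7.7), we obtain $\limsup\mathrm E\Xi_n\le\mathcal I(\nu,\eta)+\beta\tau(\eta)$. Now take the infimum over $\eta$.

Finally, $\mathrm E(\Xi_n)_-\le1/r$. Together with the lower bound, this gives $\mathrm E(\Xi_n-\kappa(\beta))_-\to0$. The upper bound then gives $\mathrm E|\Xi_n-\kappa(\beta)|\to0$. □
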